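\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,graphicx}

\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\cvec}{{\bf c}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\lnon}{\overline}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\noindent \em Proof.}}{\hfill $\Box$ \vspace*{4mm}}

\begin{document}

\title{On the Best Case Number of Observation Nodes in Canalyzing Boolean Networks:\\ Exponential Decay with the Indegree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is observable if the time series of its observation nodes determines its initial state. For BNs with $n$ nodes in which every node has a nested canalyzing function of exactly $K\geq3$ inputs, Sun, Ching and Akutsu showed that the best case number of observation nodes lies between a constant times $n/4^{K}$ and $\lceil n/K\rceil$, and they left this gap open. In this paper, we show that the best case fraction of observation nodes is exponentially small in $K$. First, we prove that every such BN needs at least $\frac{2}{7}n/2^{K}$ observation nodes. Then, for every $n>K$, we construct one that is observable with fewer than $n/F_{K+2}+2$ observation nodes, where $F_{K+2}$ is a Fibonacci number. It follows that the smallest $K\geq3$ for which one node can observe such a BN with $n$ nodes is $\Theta(\log n)$. The exact base of the exponential, between the golden ratio and $2$, remains open for this class. On the other hand, we prove that the base is exactly $2$ in two related settings. For canalyzing functions that need not be nested, the best case fraction is $2^{-K+O(K/\log K)}$. If outputs may be arbitrary Boolean functions of the state, it is $2^{-K}$ up to a factor $O(K)$, for both nested canalyzing and canalyzing functions.
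\end{abstract}

\section{Introduction}
A Boolean network (BN) \cite{kauffman69} models a gene regulatory network by giving each gene a binary state and a Boolean function that computes its next state. The functions found in biological models are far from arbitrary. Many of them are canalyzing, which means that one input can force the value of the function by itself, and many are nested canalyzing, which means that all inputs act in this way in some order of priority \cite{harris02,kauffman04}. It is therefore important to know what these two classes imply for the analysis of BNs.

A BN is observable if its initial state can be recovered from the time series of $m$ selected nodes, called observation nodes. Deciding observability is NP-hard \cite{laschov13}. For conjunctive BNs, a smallest set of observation nodes can be found in polynomial time \cite{weiss17}, and for general BNs a sufficient condition based on paths in the dependency graph was given in \cite{weiss18}. These works concern a given network. Sun, Ching and Akutsu \cite{sun24} asked how small $m$ can be for a whole class of networks. In their terminology, a \emph{general lower bound} holds for every BN in the class, and a \emph{best case upper bound} is attained by some BN in the class. The same question was later studied for linear threshold, ReLU and leaky ReLU networks \cite{sun26,sun26leaky}. In particular, a single observation node suffices for certain arbitrarily large linear threshold networks of any fixed indegree $K\geq4$ \cite{sun26}.

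The main gap left in \cite{sun24} concerns $K$-NC-BNs, in which each of the $n$ nodes has a nested canalyzing function of $K$ inputs. For $K\geq3$, the general lower bound $(1-\beta_{K})n$ and the best case upper bound $\lceil n/K\rceil$ were obtained there, where $\beta_{K}$ is the binary entropy of $\frac12+2^{-K}$, so that $1-\beta_{K}=\Theta(4^{-K})$. To our knowledge, neither bound has been improved. Thus it was not known whether one observation node can account for only about $K$ nodes or for exponentially many.

In this paper, we show that it can account for exponentially many. Besides $K$-NC-BNs, we consider $K$-C-BNs, whose functions are canalyzing but not necessarily nested. We also consider general outputs, which are arbitrary Boolean functions of the state. The results are listed in Table \ref{tab:summary}, where $F_{1}=F_{2}=1$ and $F_{k+2}=F_{k+1}+F_{k}$.

\begin{table}[ht!]
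\centering
\caption{Previous and new bounds on $m$.}
\label{tab:summary}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|l|c|l|}
\hline
 & type & $m$ & characteristic\\ \hline
\cite[Prop.~11]{sun24} & $K$-NC-BNs, $K\geq3$ & $(1-\beta_{K})n=\Theta(4^{-K})n$ & General lower bound\\ \hline
\cite[Thm.~4]{sun24} & $K$-NC-BNs, $n\geq K\geq3$ & $\lceil n/K\rceil$ & Best case upper bound\\ \hline\hline
Theorem \ref{thm:nclower} & $K$-NC-BNs, $K\geq2$ & $\frac27\,2^{-K}n$ & General lower bound\\ \hline
Theorem \ref{thm:ncupper} & $K$-NC-BNs, $n>K\geq3$ & $\lceil (n+F_{K}-1)/F_{K+2}\rceil$ & Best case upper bound\\ \hline
Theorem \ref{thm:clower} & $K$-C-BNs, $K\geq2$, even with general outputs & $n/((K+1)2^{K}+3)$ & General lower bound\\ \hline
Theorem \ref{thm:cupper} & $K$-C-BNs, $n\geq K\geq4$ & $2^{-K+O(K/\log K)}n+2^{K}$ & Best case upper bound\\ \hline
Theorem \ref{thm:general} & $K$-NC-BNs, $n\geq K\geq2$, general outputs & $2^{1-K}n+K$ & Best case upper bound\\ \hline
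\end{tabular}}
\end{table}

First, for $K$-NC-BNs, we prove an inequality of Kraft type by eliminating one variable at a time, and it gives the lower bound in Theorem \ref{thm:nclower}. For the upper bound, we keep an idea of \cite{sun24}: each node copies another node unless a rare condition overwrites the copied bit. In \cite{sun24}, the nodes form separate blocks of size $K$. Here the conditions are arranged recursively, so that every overwritten bit can be restored from the values of other nodes. This gives an injective encoding of $F_{K+2}-1$ bits by $F_{K+2}$ nested canalyzing functions, from which the observable BN in Theorem \ref{thm:ncupper} is built.

On the other hand, for $K$-C-BNs, we apply the entropy technique of \cite{guo22,sun24} to a slightly biased initial state instead of a uniform one. This replaces $4^{-K}$ by about $2^{-K}/K$ in Theorem \ref{thm:clower}. Theorems \ref{thm:cupper} and \ref{thm:general} show that the base $2$ is optimal for $K$-C-BNs and for general outputs, respectively. For $K$-NC-BNs with observation nodes, we do not determine the exact base: our bounds place it between $\varphi=(1+\sqrt5)/2$ and $2$.

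\section{Preliminaries}
Let $[a,b]=\{a,a+1,\ldots,b\}$. We consider a synchronous BN
\[
x_{i}(t+1)=f_{i}(\xvec(t)),\qquad i\in[1,n],
\]
with state $\xvec(t)\in\{0,1\}^{n}$, and write $\fvec=[f_{1},\ldots,f_{n}]$. Its output is $\yvec(t)=[y_{1}(t),\ldots,y_{m}(t)]$. Unless stated otherwise, each $y_{j}(t)$ is the state of one node, called an observation node. We speak of \emph{general outputs} if each $y_{j}(t)$ may be any Boolean function of $\xvec(t)$.

\begin{definition}
A BN is observable if there is an $N$ such that different initial states always give different sequences $\yvec(0),\ldots,\yvec(N)$.
\end{definition}

Since there are finitely many initial states, it is equivalent to require that they give different infinite output sequences.

A variable is relevant to a function $f$ if flipping it changes $f$ at some point. We denote the number of relevant variables by $|f|$, and call $|f_{i}|$ the indegree of node $i$.

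\begin{definition}
A nonconstant Boolean function is canalyzing if it becomes constant when some variable is set to some value. Such a variable is called a head, and the value is called its canalyzing value. Nested canalyzing functions are defined recursively. A literal is nested canalyzing, and if $g$ is nested canalyzing and $\ell$ is a literal of a variable not occurring in $g$, then $\ell\vee g$ and $\ell\wedge g$ are nested canalyzing.
\end{definition}

The following facts are immediate by induction. A nested canalyzing function is canalyzing, all variables occurring in it are relevant, and its negation is nested canalyzing. Fixing one of its variables gives a constant or a nested canalyzing function.

A BN is a \emph{$K$-C-BN} (resp.\ \emph{$K$-NC-BN}) if every $f_{i}$ is canalyzing (resp.\ nested canalyzing) and $|f_{i}|=K$. Every $K$-NC-BN is a $K$-C-BN.

Let $M$ be the largest number of states that have the same successor; in \cite{sun24} this is the maximum of $COUNT$. Two states with the same output and the same successor are never distinguished. Hence, as in \cite[Proposition 4]{sun24}, every observable BN satisfies the following, even with general outputs:
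\begin{equation}\label{eq:inj}
\xvec(0)\mapsto(\yvec(0),\xvec(1))\ \mbox{ is injective},\qquad\mbox{and so}\quad m\geq\log_{2}M.
\end{equation}

Suppose now that every $f_{i}$ is canalyzing and $|f_{i}|\geq2$. Choose one head for each $f_{i}$, and for each variable $x_{v}$ that has been chosen, select one of the functions for which it was chosen. Let $u$ be the number of unselected functions. It equals the number of variables that were never chosen. When we study the map in (\ref{eq:inj}), we may negate any of its input variables and any of its coordinates, because this affects neither injectivity nor $M$. We can therefore assume that the function selected for $x_{v}$ is
\begin{equation}\label{eq:normal}
f_{i}=x_{v}\vee h_{v},\qquad\mbox{where $h_{v}$ does not depend on $x_{v}$ and $|h_{v}|=|f_{i}|-1\geq1$.}
\end{equation}
If $f_{i}$ is nested canalyzing, then so is $h_{v}$. The next proposition shows that few functions are unselected.

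\begin{proposition}\label{prop:heads}
In the above setting, $u\leq3\log_{2}M$.
\end{proposition}
\begin{proof}
Let $q_{v}$ be the number of functions for which $x_{v}$ was chosen, so that $u=\sum_{q_{v}\geq2}(q_{v}-1)$. Let $A$ be the set of $v$ for which at least two of these functions have the same canalyzing value, and let $B$ be the set of the other $v$ with $q_{v}\geq2$.

For $v\in A$, fix $x_{v}$ to a most frequent canalyzing value. This makes $c_{v}\geq\max\{2,q_{v}/2\}$ of its functions constant, and $c_{v}-1\geq(q_{v}-1)/3$, as is seen by treating $q_{v}\leq4$ and $q_{v}>4$ separately. For $v\in B$, there are exactly two functions, with opposite canalyzing values. At every state one of them is forced by $x_{v}$, so the pair takes at most three values.

Consequently, the $2^{n-|A|}$ states that agree with the fixed values have at most $2^{\,n-\sum_{v\in A}c_{v}}(3/4)^{|B|}$ successors. Since $\log_{2}(4/3)>1/3$,
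\[
\log_{2}M\ \geq\ \sum_{v\in A}(c_{v}-1)+|B|\log_{2}\frac43\ \geq\ \frac u3 .
\]
\end{proof}

\section{Boolean networks consisting of nested canalyzing functions}
In this section, we derive a general lower bound and a best case upper bound for $K$-NC-BNs.

We begin with the lower bound. For a Boolean function $h$, define
\[
\omega(h)=\begin{cases}0&\mbox{if }h\equiv0,\\ 2^{-|h|}&\mbox{otherwise,}\end{cases}
\qquad\qquad \gamma(h)=1-2^{-|h|}.
\]
Note that $\gamma$ vanishes on constants and that $\omega(h)+\gamma(h)\leq1$. The following inequality resembles Kraft's inequality for prefix codes \cite{cover06}, and its proof is a weighted form of the gate elimination method from circuit complexity.

\begin{proposition}\label{prop:kraft}
Let $x_{v}$, $v\in V$, be finitely many variables. Let $h_{v}$, $v\in V$, and the members of a finite list $G$ be constant or nested canalyzing functions of these variables, where $h_{v}$ does not depend on $x_{v}$. If the map with coordinates $x_{v}\vee h_{v}$ $(v\in V)$ and $g$ $(g\in G)$ is injective on $\{0,1\}^{V}$, then
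\[
\frac12\sum_{v\in V}\omega(h_{v})\ \leq\ \sum_{g\in G}\gamma(g).
\]
\end{proposition}
\begin{proof}
We use induction on $|V|$. First, suppose that all members of $G$ are constant, which includes the case $V=\emptyset$. Then the coordinates $x_{v}\vee h_{v}$ form a bijection of $\{0,1\}^{V}$, so each of them equals $1$ at exactly half of the points. This forces $h_{v}\equiv0$ for all $v$, and both sides are $0$.

Otherwise, let $x_{w}$ be a head of a nonconstant $g^{*}\in G$. For $a\in\{0,1\}$, write $f^{a}$ for the function obtained from $f$ by setting $x_{w}=a$. The map remains injective on each of the two halves of the cube. The coordinate $x_{w}\vee h_{w}$ is constant when $a=1$, and we drop it. It equals $h_{w}$ when $a=0$, and we add it to $G$. Averaging the induction hypothesis over the two halves gives
\begin{equation}\label{eq:avg}
\frac12\sum_{v\neq w}\frac{\omega(h_{v}^{0})+\omega(h_{v}^{1})}{2}\ \leq\ \sum_{g\in G}\frac{\gamma(g^{0})+\gamma(g^{1})}{2}+\frac{\gamma(h_{w})}{2}.
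\end{equation}

If $x_{w}$ is relevant to $h_{v}$, then at least one of $h_{v}^{0},h_{v}^{1}$ is not identically $0$, and it has at most $|h_{v}|-1$ relevant variables. If $x_{w}$ is not relevant, both equal $h_{v}$. In either case $\omega(h_{v}^{0})+\omega(h_{v}^{1})\geq2\omega(h_{v})$.

On the right side of (\ref{eq:avg}), fixing a variable never increases $\gamma$. Moreover, one restriction of $g^{*}$ is constant, so the term of $g^{*}$ is at most $\frac12(1-2^{1-|g^{*}|})=\gamma(g^{*})-\frac12$. Therefore
\[
\frac12\sum_{v\neq w}\omega(h_{v})\ \leq\ \sum_{g\in G}\gamma(g)-\frac{1-\gamma(h_{w})}{2}\ \leq\ \sum_{g\in G}\gamma(g)-\frac{\omega(h_{w})}{2},
\]
which completes the induction.
\end{proof}

\begin{theorem}\label{thm:nclower}
Suppose that every $f_{i}$ is nested canalyzing and $|f_{i}|\geq2$. If the BN is observable with $m$ observation nodes, then
\[
m\geq\frac27\sum_{i=1}^{n}2^{-|f_{i}|}.
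\]
In particular, $m\geq\frac27\,2^{-K}n$ for every observable $K$-NC-BN with $K\geq2$.
\end{theorem}
\begin{proof}
Write the selected functions as in (\ref{eq:normal}). For each variable $x_{v}$ that was never chosen, put $h_{v}\equiv0$ and append the coordinate $x_{v}=x_{v}\vee h_{v}$ to the injective map in (\ref{eq:inj}). Let $G$ consist of the $u$ unselected functions and the $m$ outputs, which are literals. Proposition \ref{prop:kraft} yields
\[
\sum_{f_{i}\ \mathrm{selected}}2^{-|f_{i}|}\ \leq\ \sum_{f_{i}\ \mathrm{unselected}}\left(1-2^{-|f_{i}|}\right)+\frac m2 .
\]
Hence $\sum_{i}2^{-|f_{i}|}\leq u+m/2$. By Proposition \ref{prop:heads} and (\ref{eq:inj}), $u\leq3m$, and the theorem follows.
\end{proof}

Next, we turn to the upper bound. We first construct an injective map, and then we build a BN from it.

\begin{definition}
A sequential code on variables $z_{1},\ldots,z_{d}$ consists of a check function $e$ and functions $g_{j}=z_{j}\vee h_{j}$, $j\in[1,d]$, where $h_{j}$ does not depend on $z_{j}$, such that for every $j$ the value of $z_{j}$ is determined by the values of $e,g_{1},\ldots,g_{j}$.
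\end{definition}

Here the functions $e,g_{1},\ldots,g_{j}$ may depend on variables after $z_{j}$. The requirement is that any two points at which they agree have the same $z_{j}$.

\begin{proposition}\label{prop:code}
For every $k\geq1$, there is a sequential code $C_{k}$ on $F_{k+2}-1$ variables, each of which is given a level in $[1,k]$, with the following properties.
\begin{itemize}
\item[(i)] The variables $z_{1},\ldots,z_{k}$ have levels $k,k-1,\ldots,1$, and only $z_{1}$ has level $k$.
\item[(ii)] The function $e$ is nested canalyzing, its variables are $z_{1},\ldots,z_{k}$, and $e\geq z_{1}$.
\item[(iii)] For $k\geq2$, each $h_{j}$ is nested canalyzing, and $g_{j}$ contains exactly one variable of each level.
\item[(iv)] For $j\in[2,F_{k+1}]$, the value of $z_{j}$ is also determined by $z_{1},e,g_{2},\ldots,g_{j}$.
\item[(v)] For $k\geq3$, both $e$ and $g_{1}$ are $0$ at $[0,1,\ldots,1]$.
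\end{itemize}
\end{proposition}
\begin{proof}
Let $C_{0}$ have no variables and the check function $e\equiv0$. Let $C_{1}$ have one variable of level $1$, with $e=z_{1}$ and $h_{1}\equiv1$.

For $k\geq2$, take a copy of $C_{k-1}$ with variables $a_{1},a_{2},\ldots$ and functions $e'$, $a_{i}\vee h_{i}'$. Take a disjoint copy of $C_{k-2}$ with variables $b_{1},b_{2},\ldots$ and functions $e''$, $b_{i}\vee h_{i}''$. These variables keep their levels. Add a variable $w$ of level $k$, and order the variables as $w,a_{1},a_{2},\ldots,b_{1},b_{2},\ldots$. Their number is $1+(F_{k+1}-1)+(F_{k}-1)=F_{k+2}-1$. Indexing the functions by their variables, define
\begin{eqnarray*}
e & = & w\vee\lnon{e'},\\
g_{w} & = & w\vee(a_{1}\wedge\lnon{e''}),\\
g_{a_{i}} & = & a_{i}\vee(\lnon{w}\wedge h_{i}'),\\
g_{b_{i}} & = & b_{i}\vee(\lnon{w}\wedge a_{1}\wedge h_{i}'').
\end{eqnarray*}
Since $a_{1}$ has level $k-1$ and the $b_{i}$ have levels at most $k-2$, properties (i)--(iii) follow by induction; the factors equal to the constant $1$ that come from $C_{0}$ and $C_{1}$ are omitted. Property (v) follows from $e'\geq a_{1}$ and $e''\geq b_{1}$.

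It remains to recover the variables in order.
\begin{itemize}
\item Since $e'\geq a_{1}$, we have $\lnon{e'}\wedge a_{1}=0$, and so $w=e\wedge g_{w}$.
\item If $w=1$, then $a_{i}=g_{a_{i}}$. If $w=0$, then $e'=\lnon{e}$ and $a_{i}\vee h_{i}'=g_{a_{i}}$, so the induction hypothesis for $C_{k-1}$ applies. In both cases, $a_{i}$ is determined by $w,e,g_{a_{1}},\ldots,g_{a_{i}}$. This also proves (iv).
\item Now $w$ and $a_{1}$ are known. If $\lnon{w}\wedge a_{1}=0$, then $b_{i}=g_{b_{i}}$. Otherwise, $e''=\lnon{g_{w}}$ and $b_{i}\vee h_{i}''=g_{b_{i}}$, so $b_{i}$ is determined by $g_{w},g_{b_{1}},\ldots,g_{b_{i}}$ by the induction hypothesis for $C_{k-2}$.
\end{itemize}
Hence $C_{k}$ is a sequential code.
\end{proof}

\begin{example}\label{ex:code}
The code $C_{3}$ encodes four bits by five functions:
\[
\begin{array}{lll}
e=z_{1}\vee(\lnon{z_{2}}\wedge z_{3}), & g_{1}=z_{1}\vee(z_{2}\wedge\lnon{z_{4}}), & g_{2}=z_{2}\vee(\lnon{z_{1}}\wedge z_{3}),\\[1mm]
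g_{3}=z_{3}\vee(\lnon{z_{1}}\wedge\lnon{z_{2}}), & g_{4}=z_{4}\vee(\lnon{z_{1}}\wedge z_{2}). &
\end{array}
\]
If $z_{1}=1$, their values are $[1,1,z_{2},z_{3},z_{4}]$. The case $z_{1}=0$ is shown in Table \ref{tab:code}.
\end{example}

\begin{table}[ht!]
\centering
\caption{Values of the code in Example \ref{ex:code} for $z_{1}=0$.}
\label{tab:code}
\begin{tabular}{|ccc|ccccc|}
\hline
$z_{2}$&$z_{3}$&$z_{4}$&$e$&$g_{1}$&$g_{2}$&$g_{3}$&$g_{4}$\\ \hline
0&0&0&0&0&0&1&0\\
0&0&1&0&0&0&1&1\\
0&1&0&1&0&1&1&0\\
0&1&1&1&0&1&1&1\\
1&0&0&0&1&1&0&1\\
1&0&1&0&0&1&0&1\\
1&1&0&0&1&1&1&1\\
1&1&1&0&0&1&1&1\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:ncupper}
For any $K\geq3$ and $n>K$, there is a $K$-NC-BN with $n$ nodes that is observable with
\[
m=\left\lceil\frac{n+F_{K}-1}{F_{K+2}}\right\rceil
\]
observation nodes. In particular, $m=1$ if $K<n\leq F_{K+1}+1$.
\end{theorem}
\begin{proof}
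Let $D=n-m$. The definition of $m$ gives $D\leq F_{K+1}+(m-1)(F_{K+2}-1)$. If $m=1$, then $D\geq K$ by assumption. If $m\geq2$, then $n+F_{K}-1\geq(m-1)F_{K+2}+1$, which gives $D\geq F_{K+1}+(m-2)(F_{K+2}-1)\geq K$. Hence we can write $D=d_{1}+\cdots+d_{m}$ with
\[
K\leq d_{1}\leq F_{K+1},\qquad 0\leq d_{r}\leq F_{K+2}-1\quad(r\in[2,m]).
\]

Take $m$ disjoint copies of $C_{K}$. From the $r$-th copy, keep the check function, denoted by $e_{r}$, and the first $d_{r}$ variables together with their functions. Number the kept variables and functions consecutively, copy after copy, as $z_{1},\ldots,z_{D}$ and $g_{1},\ldots,g_{D}$. In all kept functions, replace each discarded variable by the variable among $z_{1},\ldots,z_{K}$ that has the same level. Each function contains one variable of each level, so it remains nested canalyzing with exactly $K$ inputs.

The replacement only assigns particular values to the discarded variables, so the kept variables are still recovered as in Proposition \ref{prop:code}. In particular, $\zvec=[z_{1},\ldots,z_{D}]$ is determined by all the $e_{r}$ and $g_{j}$. Using (iv) for the first copy, we also see that
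\begin{equation}\label{eq:seq}
z_{j}\ \mbox{ is determined by }\ z_{1},\ e_{1},\ldots,e_{m},\ g_{2},\ldots,g_{j}\qquad(j\in[2,D]).
\end{equation}

Consider the following BN on the nodes $z_{1},\ldots,z_{D},o_{1},\ldots,o_{m}$, where $o_{1},\ldots,o_{m}$ are the observation nodes:
\begin{eqnarray}
z_{1}(t+1) & = & e_{1}(\zvec(t)),\nonumber\\
z_{j}(t+1) & = & g_{j+1}(\zvec(t)),\qquad j\in[2,D-1],\label{eq:shift}\\
z_{D}(t+1) & = & g_{1}(\zvec(t)),\nonumber\\
o_{1}(t+1) & = & g_{2}(\zvec(t)),\nonumber\\
o_{r}(t+1) & = & e_{r}(\zvec(t)),\qquad\quad r\in[2,m].\nonumber
\end{eqnarray}

\textbf{Claim 1}: Suppose that two sequences $\zvec(t)$ and $\zvec'(t)$, $t\geq t_{0}$, satisfy (\ref{eq:shift}) and give the same values of $z_{1},e_{1},\ldots,e_{m},g_{2}$ at every $t\geq t_{0}$. Then the two sequences are equal.

\textbf{Proof of Claim 1}: Suppose that $g_{2},\ldots,g_{j}$ agree on the two sequences at all $t\geq t_{0}$, as is assumed for $j=2$. By (\ref{eq:seq}), $z_{j}$ agrees at all $t\geq t_{0}$. If $j<D$, then $g_{j+1}$ also agrees at all $t\geq t_{0}$ by (\ref{eq:shift}). The claim follows by induction on $j$.

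\textbf{Claim 2}: Two trajectories of the BN with the same infinite output sequence coincide from some time on.

\textbf{Proof of Claim 2}: Let $\zvec(t)$ and $\zvec'(t)$ be their unobserved parts. Since $e_{1}\geq z_{1}$, the node $z_{1}$ never changes from $1$ to $0$. Thus $z_{1}(t)$ and $z_{1}'(t)$ are both constant for large $t$, and on each trajectory $e_{1}$ then equals that constant. The values of $g_{2},e_{2},\ldots,e_{m}$ agree, because they are the next outputs. If the two constants are equal, Claim 1 finishes the proof.

Suppose instead that $z_{1}(t)=1$ and $z_{1}'(t)=0$ for large $t$. Since $g_{j}\geq z_{j}$ for all $j$, the value $1$ spreads on the first trajectory from $z_{1}$ to $z_{D},z_{D-1},\ldots,z_{2}$. Hence $\zvec(t)=[1,\ldots,1]$ for large $t$. We compare $\zvec'(t)$ with the constant sequence $\cvec=[0,1,\ldots,1]$, which satisfies (\ref{eq:shift}). At $\cvec$, all discarded variables of the first copy receive the value $1$ by (i), so (v) gives $e_{1}(\cvec)=g_{1}(\cvec)=0$. For large $t$ we have the following.
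\begin{itemize}
\item $e_{1}(\zvec'(t))=0=e_{1}(\cvec)$ and $g_{2}(\zvec'(t))=g_{2}(\zvec(t))=1=g_{2}(\cvec)$.
\item If $r\geq2$ and $d_{r}\geq1$, then $e_{r}(\zvec'(t))=e_{r}(\zvec(t))=1=e_{r}(\cvec)$ by (ii).
\item If $d_{r}=0$, then $e_{r}$ is the same function as $e_{1}$.
\end{itemize}
By Claim 1, $\zvec'(t)=\cvec$ for all large $t$. But then $z_{D}'(t+1)=g_{1}(\cvec)=0$, a contradiction. This proves Claim 2.

Finally, the state at time $t+1$ lists the values of all $e_{r}$ and $g_{j}$ at $\zvec(t)$, so it determines $\zvec(t)$. The remaining part of the state at time $t$ is $\yvec(t)$. Going backwards from the time given by Claim 2, we see that two trajectories with the same outputs have the same initial state.
\end{proof}

\begin{example}
Let $K=3$ and $n=9$. Then $m=2$, $d_{1}=3$ and $d_{2}=4$. Writing $x^{+}$ for the next state of a node $x$, the BN is
\[
\begin{array}{lll}
o_{1}^{+}=z_{2}\vee(\lnon{z_{1}}\wedge z_{3}), & o_{2}^{+}=z_{4}\vee(\lnon{z_{5}}\wedge z_{6}), & z_{1}^{+}=z_{1}\vee(\lnon{z_{2}}\wedge z_{3}),\\[1mm]
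z_{2}^{+}=z_{3}\vee(\lnon{z_{1}}\wedge\lnon{z_{2}}), & z_{3}^{+}=z_{4}\vee(z_{5}\wedge\lnon{z_{7}}), & z_{4}^{+}=z_{5}\vee(\lnon{z_{4}}\wedge z_{6}),\\[1mm]
z_{5}^{+}=z_{6}\vee(\lnon{z_{4}}\wedge\lnon{z_{5}}), & z_{6}^{+}=z_{7}\vee(\lnon{z_{4}}\wedge z_{5}), & z_{7}^{+}=z_{1}\vee(z_{2}\wedge\lnon{z_{3}}).
\end{array}
\]
It is observable from $o_{1}$ and $o_{2}$, whereas $\lceil n/K\rceil=3$.
\end{example}

\begin{corollary}\label{cor:one}
For $n\geq4$, let $K(n)$ be the smallest $K\geq3$ for which some $K$-NC-BN with $n$ nodes is observable with one observation node. Then
\[
\log_{2}n-2\ \leq\ K(n)\ \leq\ \log_{\varphi}n+2.
\]
\end{corollary}
\begin{proof}
The left inequality follows from Theorem \ref{thm:nclower}. For the right one, take the smallest $K\geq3$ with $n\leq F_{K+1}+1$. Then $n\geq F_{K}+2>K$, so Theorem \ref{thm:ncupper} applies, and $\varphi^{K-2}\leq F_{K}<n$.
\end{proof}

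\begin{remark}
Table \ref{tab:compare} expresses the bounds as the number $n/m$ of nodes per observation node for large $n$. Theorem \ref{thm:ncupper} improves the previous ratio for every $K\geq3$. Since $1-\beta_{K}\leq4^{1-K}$, Theorem \ref{thm:nclower} improves the previous lower bound for every $K\geq4$.
\end{remark}

\begin{table}[ht!]
\centering
\caption{Nodes per observation node in $K$-NC-BNs (the last row is rounded).}
\label{tab:compare}
\begin{tabular}{|l|ccccc|}
\hline
$K$ & 3 & 4 & 5 & 8 & 10\\ \hline
achieved in \cite{sun24} & 3 & 4 & 5 & 8 & 10\\
achieved by Theorem \ref{thm:ncupper} & 5 & 8 & 13 & 55 & 144\\
limit from Theorem \ref{thm:nclower} & 28 & 56 & 112 & 896 & 3584\\
limit from \cite{sun24} & 22 & 88 & 355 & $2.3\times10^{4}$ & $3.6\times10^{5}$\\ \hline
\end{tabular}
\end{table}

\section{Boolean networks consisting of canalyzing functions}
In this section, we determine the exponential rate for $K$-C-BNs, and then for both types of BNs with general outputs.

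We write $H$ for the entropy in bits \cite{cover06} and $\eta(p)=-p\log_{2}p-(1-p)\log_{2}(1-p)$. A function $x_{v}\vee h_{v}$ of $K$ inputs may raise the probability of the value $1$ by only about $2^{-K}$. For a uniform initial state, this lowers the entropy of that bit by only $\Theta(4^{-K})$, because $\eta'(1/2)=0$. For a biased initial state, the loss is of first order.

\begin{theorem}\label{thm:clower}
For any $K$-C-BN with $K\geq2$,
\[
\log_{2}M\ \geq\ \frac{n}{(K+1)2^{K}+3}.
\]
Hence, if the BN is observable, even with general outputs, then $m\geq n/((K+1)2^{K}+3)$.
\end{theorem}
\begin{proof}
Write the selected functions as in (\ref{eq:normal}), and let $p=\frac{K+2}{2K+2}$. Let $X$ be a random state with independent coordinates, in which each of the $n-u$ chosen variables is $1$ with probability $p$ and each other variable is uniform. Then $H(X)=(n-u)\eta(p)+u$.

A selected function $x_{v}\vee h_{v}$ is $1$ with probability $p+\varepsilon_{v}$, where $\varepsilon_{v}$ is the probability that $x_{v}=0$ and $h_{v}=1$. At least one assignment of its $K$ inputs has this property, so $\varepsilon_{v}\geq(1-p)^{K}$. By the concavity of $\eta$,
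\[
\eta(p)-\eta(p+\varepsilon_{v})\ \geq\ \varepsilon_{v}\log_{2}\frac{p}{1-p}\ \geq\ 2^{-K}\left(1+\frac1K\right)^{-K}\log_{2}\frac{K+2}{K}\ \geq\ \frac{2^{-K}}{K+1}.
\]
The last step uses $(1+1/K)^{K}<2.72$, $\ln\frac{K+2}{K}\geq\frac{2}{K+1}$ and $2.72\ln2<2$.

Each of the $u$ unselected functions has entropy at most $1$. By the subadditivity of entropy,
\[
\frac{n-u}{(K+1)2^{K}}\ \leq\ H(X)-H(\fvec(X))\ =\ H(X\mid\fvec(X))\ \leq\ \log_{2}M .
\]
Together with $u\leq3\log_{2}M$ from Proposition \ref{prop:heads}, this proves the first statement. The second follows from (\ref{eq:inj}).
\end{proof}

Both upper bounds use the following proposition. It extends the observed paths of \cite{weiss17,weiss18} to paths on which a copied bit may be overwritten.

\begin{proposition}\label{prop:path}
Suppose that a BN, possibly with general outputs, has distinct nodes $z_{0},z_{1},\ldots,z_{D}$ with $z_{j-1}(t+1)=g_{j}(\xvec(t))$ for $j\in[1,D]$, and that every node other than $z_{1},\ldots,z_{D}$ is an output. If each $z_{j}(t)$, $j\in[1,D]$, is determined by $\yvec(t)$, $\yvec(t+1)$ and $g_{1}(\xvec(t)),\ldots,g_{j}(\xvec(t))$, then the BN is observable.
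\end{proposition}
\begin{proof}
The time series of $z_{0}$ is observed. If those of $z_{0},\ldots,z_{j-1}$ are known, then so are the values of $g_{1},\ldots,g_{j}$ at all times, and they give the time series of $z_{j}$. By induction, the outputs determine the whole trajectory.
\end{proof}

\begin{theorem}\label{thm:cupper}
For any $K\geq4$ and $n\geq K$, there is a $K$-C-BN with $n$ nodes that is observable with $m\leq2^{-K+\delta_{K}}n+2^{K}$ observation nodes, where $\delta_{K}=2\sqrt K+2K/\log_{2}K$.
\end{theorem}
\begin{proof}
Let $b=\lfloor\frac12\log_{2}K\rfloor\geq1$ and $L=\lfloor(K-2^{b})/(b+1)\rfloor$. Since $K\geq4^{b}\geq2^{b}+b+1$, we have $L\geq1$. Moreover,
\[
(b+1)L+2^{b}\leq K,\qquad K-bL\leq2^{b}+b+L\leq\delta_{K}.
\]

First, we construct one tree of functions. Take address variables $a_{0},\ldots,a_{K-1}$, and read $a_{1},\ldots,a_{bL}$ as $L$ letters $\alpha_{1},\ldots,\alpha_{L}$ of the alphabet $\{0,1\}^{b}$. Consider all words $v$ of length $|v|\leq L$ over this alphabet. Their number $T$ satisfies $2^{bL}<T<2^{bL+1}\leq2^{K-2}$. Introduce a variable $z_{v}$ for each nonempty word, and let $z_{\emptyset}=a_{0}$. Define
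\[
g_{v}=z_{v}\vee\bigl(E_{v}\wedge(S_{v}\oplus P_{v})\bigr),
\]
where the three parts are as follows.
\begin{itemize}
\item $E_{v}$ is the conjunction of $(b+1)|v|$ literals which says that $v=\alpha_{1}\cdots\alpha_{|v|}$ and that $z_{s}=0$ for every proper prefix $s$ of $v$, including the empty one. In particular, $E_{\emptyset}=1$.
\item If $|v|<L$, then $S_{v}=z_{v\alpha_{|v|+1}}$ is the variable of the child of $v$ selected by the next letter; as a function, it has $b+2^{b}$ relevant variables. If $|v|=L$, then $S_{v}=0$.
\item $P_{v}$ is the XOR of as many further variables among $a_{1},\ldots,a_{K-1}$ as are needed to give $g_{v}$ exactly $K$ variables, with $P_{v}=0$ if none is needed.
\end{itemize}
Without $P_{v}$, the number of variables is $(b+1)(|v|+1)+2^{b}\leq K$ if $|v|<L$, and $(b+1)L+1<K$ if $|v|=L$. One of them is $a_{0}$, so enough further address variables exist. The function $S_{v}\oplus P_{v}$ is never constant, and the parts of $g_{v}$ use disjoint sets of variables. Hence $g_{v}$ has exactly $K$ relevant variables, and it is canalyzing with head $z_{v}$.

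Let $v$ be a nonempty word with parent $s$. Given the address and the variables of the proper prefixes of $v$, we know $E_{v}$. If $E_{v}=0$, then $z_{v}=g_{v}$. If $E_{v}=1$, then $z_{s}=0$, $E_{s}=1$ and $S_{s}=z_{v}$, so $z_{v}=g_{s}\oplus P_{s}$. By induction on $|v|$, the variable $z_{v}$ is determined by the address and the functions of the prefixes of $v$.

Next, take $q=\lfloor(n-K)/T\rfloor$ copies of the tree, all with the same address nodes. List the variables of the nonempty words as $z_{1},\ldots,z_{D}$, copy after copy and by increasing length within each copy, and list their functions as $g_{1},\ldots,g_{D}$ accordingly. Let $z_{0}=a_{0}$, and assign $g_{j}$ to the node $z_{j-1}$. For each copy, add one node whose function is the $g_{\emptyset}$ of that copy. Add fewer than $T$ further nodes to reach $n$ nodes, and assign $a_{0}\wedge\cdots\wedge a_{K-1}$ to every node that has no function yet.

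Observe all nodes except $z_{1},\ldots,z_{D}$. Then $\yvec(t)$ contains the address at time $t$, and $\yvec(t+1)$ contains the value of each $g_{\emptyset}$ at time $t$. By Proposition \ref{prop:path}, the BN is observable, and $m\leq q+K+T\leq2^{-bL}n+2^{K}$.
\end{proof}

If general outputs are allowed, then the outputs can do the work of the tree, and nested canalyzing functions suffice.

\begin{theorem}\label{thm:general}
For any $K\geq2$ and $n\geq K$, there is a $K$-NC-BN with $n$ nodes that is observable with $m\leq2^{1-K}n+K$ general outputs.
\end{theorem}
\begin{proof}
Take address nodes $a_{1},\ldots,a_{K-1}$ and further nodes $z_{1},\ldots,z_{D}$, where $D=n-K+1$. Divide the latter into $\lceil D/2^{K-1}\rceil$ groups of size at most $2^{K-1}$, and give the nodes of each group distinct labels in $\{0,1\}^{K-1}$. Let $E_{j}$ be the conjunction of $K-1$ literals which says that the address equals the label of $z_{j}$, and let $g_{j}=z_{j}\vee E_{j}$. Put $z_{0}=a_{1}$, assign $g_{j}$ to the node $z_{j-1}$, and assign $g_{1}$ to all remaining nodes.

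The outputs are the address nodes and, for each group, the OR of $E_{j}\wedge z_{j}$ over its members. If $E_{j}=0$, then $z_{j}=g_{j}$. If $E_{j}=1$, then $z_{j}$ equals the output of its group. By Proposition \ref{prop:path}, the BN is observable with $m=K-1+\lceil D/2^{K-1}\rceil$.
\end{proof}

\begin{remark}\label{rem:barrier}
By (\ref{eq:inj}), the BN in Theorem \ref{thm:general} has $\log_{2}M\leq2^{1-K}n+K$. Thus, as $n\to\infty$, the bound on $\log_{2}M$ in Theorem \ref{thm:clower} is tight up to a factor $O(K)$, even for $K$-NC-BNs. In particular, counting states with the same successor cannot improve the base $2$ in Theorem \ref{thm:nclower}, and neither can any other argument that is valid for general outputs.
\end{remark}

\section{Conclusion}
We studied how few observation nodes a canalyzing BN can have. Let $\mu_{\rm NC}(K)$ and $\mu_{\rm C}(K)$ be the infimum of $m/n$ over all observable $K$-NC-BNs and $K$-C-BNs, respectively. For $K\geq3$, Theorems \ref{thm:nclower} and \ref{thm:ncupper} give
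\[
\frac27\,2^{-K}\ \leq\ \mu_{\rm NC}(K)\ \leq\ \frac{1}{F_{K+2}}=\Theta(\varphi^{-K}),
\]
in place of the previous range from $\Theta(4^{-K})$ to $1/K$. Theorems \ref{thm:clower} and \ref{thm:cupper} give $\mu_{\rm C}(K)=2^{-K+O(K/\log K)}$. With general outputs, Theorems \ref{thm:clower} and \ref{thm:general} place the infimum for both classes between $1/((K+1)2^{K}+3)$ and $2^{1-K}$.

The upper bounds concern specially constructed networks, and they do not say that a typical canalyzing BN is easy to observe. Furthermore, the gap for $K$-NC-BNs with observation nodes is not completely closed. It remains open whether the golden ratio is the true base, and by Remark \ref{rem:barrier}, a proof of this would have to use the fact that the outputs are single nodes.

\end{document}
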